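\documentclass[a4paper,10pt]{article}
\usepackage[margin=2.3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\norm}[1]{\Vert #1\Vert}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\area}{area}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\re}{Re}

\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}[lem]{Proposition}
\newtheorem{theo}[lem]{Theorem}
\newtheorem{cor}[lem]{Corollary}
\newtheorem{rem}[lem]{Remark}

\title{The Field of View of Total Variation Minimization\\ in Thermal Source Localization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how far from a sensor array an instantaneous heat source in the plane can be located by unweighted total variation minimization over signed measures. Time is measured by the variance of the heat kernel. For $d$ readings taken at arbitrary places and arbitrary times up to $t$, every minimizer is supported within distance $2\sqrt{dt}$ of the convex hull of the sensors, up to an additive term that grows at most logarithmically in $d$ and in the diameter of the array. The constant $2$ is sharp: five sensors, one of them read repeatedly, recover a single source from noiseless data anywhere in a disc of radius $2\sqrt{dt}-O(\sqrt t)$. If all readings are taken at time $t$, the minimizers are supported in a fixed set of area at most $4\pi dt$, wherever the sensors are. For the soft recovery theorem of Flinth and Hashemi, we find the asymptotically exact range of admissible source positions, and show that its factor $1/t$ in the number of sensors cannot be removed by any layout using one snapshot.
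\end{abstract}

\section{Introduction}

Temperature sensors are often asked to watch a region much larger than the one in which they can be installed. In principle this is no obstacle, since heat spreads instantly and three non-collinear sensors determine the position of a single source. When the number of sources is unknown, however, one commonly selects the initial heat distribution of least total variation (TV) that explains the readings. This rule favors weak sources near the sensors over strong ones far away. We ask how large a region it can monitor with a given number of readings.

\subsection{Previous Works and Literature Review}

TV minimization for thermal source localization was analyzed by Flinth and Hashemi \cite{FH}. They read the temperature once, at time $t=2\Lambda$, on the grid
\begin{align}\label{eq:grid}
 \{(j_1/m,\,j_2/m): j_1,j_2\in\{-m,\dots,m\}\}\subset[-1,1]^2 .
\end{align}
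Their main theorem concerns a source $p\in[-\frac12,\frac12]^2$ carrying a fraction $c$ of the mass of a positive atomic measure. It states that if $m\gtrsim(1+\Lambda^{-1/2})/c$, then every minimizer has a support point within $\sqrt{4\Lambda\log(2/c)}$ of $p$. This is called soft recovery. We study the two geometric hypotheses, namely that the source lies well inside the array and that there are of order $\Lambda^{-1}$ sensors. We do not address the dependence on $c$.

Sampling theorems for Gaussian deconvolution also place samples near each source, on the line \cite{BF} and in the plane \cite{MBF}. The closest negative result known to us is in \cite[Sec.~2.1.2]{BF}, where some proximity is shown to be necessary for one spike and two samples. For nonnegative measures on the line the situation is different \cite{SRR,Duval}. In particular, Duval \cite{Duval} shows that under a positivity constraint, samples in a sufficiently small interval suffice wherever that interval lies.

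By duality, our question asks where a linear combination of $d$ Gaussians can attain its supremum norm. With positive coefficients and a common variance, each mode is close to one of the centers \cite{ZY}. With signed coefficients, cancellation can move the maximum far away. The model result is due to Mhaskar and Saff \cite{MS}: a polynomial of degree $n$ times $e^{-r^2/2}$ attains its norm on $[-\sqrt{2n},\sqrt{2n}]$. Related inequalities for univariate exponential sums are given by Erd\'elyi \cite{Erd}. Such results apply to a single snapshot, because Gaussians of equal variance are exponentials times a common weight. This reduction is not available for readings at different times, and we know of no earlier sharp bound in that case.

\subsection{Contributions}

We call the set of all possible support points of minimizers the \emph{field of view}. It depends on the readings taken, but not on their values. We make three contributions.

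First, for $d$ readings at times up to $t$, the field of view extends at most $2\sqrt{dt}$ beyond the convex hull of the sensors, up to a logarithmic term. This range is attained asymptotically in all directions at once (Theorem~\ref{th:main}).

Secondly, for one snapshot and any layout, the field of view has area at most $4\pi dt$ (Theorem~\ref{th:area}). A coarse lattice achieves $(4-o(1))dt$. Any layout that gives the conclusion of \cite{FH} from one snapshot, even for single sources only, needs at least $1/(324\Lambda)$ sensors.

Thirdly, we analyze the grid \eqref{eq:grid}. For noiseless data, fixed $t$ and $c$, and $m\to\infty$, the hypothesis $\norm p_\infty\le\frac12$ can be relaxed to $\norm p_\infty\le(2-o(1))\sqrt{mt}$, and the constant $2$ cannot be increased (Proposition~\ref{prop:grid}). This is a poor use of $d=(2m+1)^2$ sensors, as the following comparison shows. Here all sensors lie in $[-1,1]^2$, $t$ is fixed and $d\to\infty$.

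\begin{center}
\begin{tabular}{ll}
\hline
Readings & Area of the field of view\\
\hline
Grid \eqref{eq:grid}, all at time $t$ & at most $(8+o(1))\sqrt d\,t$\\
Best layout, all at time $t$ & between $(\pi/2-o(1))\,dt$ and $(2\pi+o(1))\,dt$\\
Best layout, any times up to $t$ & $(4\pi+o(1))\,dt$\\
\hline
\end{tabular}
\end{center}

\section{Problem Formulation and Theoretical Analysis}

\subsection{Problem Formulation}

We keep the kernel $G(x,t)=(4\pi t)^{-1}e^{-|x|^2/(2t)}$ of \cite{FH}, so that $t$ is a variance. The prefactor plays no role, and for the equation $\partial_tu=\Delta u$ one replaces $t$ by $2t$ in all results. A sample set $\calS=\{(x_k,t_k)\}_{k=1}^d\subset\R^2\times(0,\infty)$ defines
\[
 M\mu=\Big(\int G(q-x_k,t_k)\,d\mu(q)\Big)_{k=1}^d,\qquad
 V=\spn_\R\{G(\cdot-x_k,t_k):1\le k\le d\}.
\]
Given $b\in\R^d$ and $\rho,\lambda>0$, we consider three programs over the finite signed measures on $\R^2$:
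\begin{align}
 &\min\norm\mu_{TV}\ \text{ subject to } M\mu=b, \tag{$\calP_{TV}$}\\
 &\min\norm{M\mu-b}_2\ \text{ subject to }\norm\mu_{TV}\le\rho, \tag{$\calP_{TV}^\rho$}\\
 &\min\tfrac12\norm{M\mu-b}_2^2+\lambda\norm\mu_{TV}. \tag{$\calP_{LASSO}$}
\end{align}
The \emph{field of view} of $\calS$ is the closed set
\[
 E(\calS)=\{p\in\R^2: f(p)=\norm f_\infty=1\text{ for some } f\in V\}.
\]
We say that $p$ is \emph{recovered exactly} if $\delta_p$ is the only minimizer of $(\calP_{TV})$ for $b=M\delta_p$. The following lemma is standard duality (compare \cite{DP}), and is proved in Section~\ref{app:dual}.

\begin{lem}\label{lem:dual}
(a) For any data $b$, all minimizers of $(\calP_{TV})$ and $(\calP_{LASSO})$, and at least one minimizer of $(\calP_{TV}^\rho)$, are supported in $E(\calS)$.

(b) Let $f\in V$ satisfy $f(p)=\norm f_\infty=1$, and let $b=M\delta_p$. Then $\delta_p$ minimizes $(\calP_{TV})$. If also $f>-1$, then every minimizer is a probability measure on $\{f=1\}$.
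\end{lem}

Consequently, if $\dist(p,E(\calS))>r$, the assertion that every minimizer has a support point within $r$ of $p$ fails for each of the three programs. This holds whatever the other sources, the noise and the parameters are.

Dilating space by $t^{-1/2}$ and time by $t^{-1}$ allows us to take $t=1$ in all proofs. The letter $C$ denotes absolute constants, and $x\cdot y=x_1y_1+x_2y_2$ is bilinear on $\C^2$.

\subsection{Theoretical Analysis}

Our strategy rests on the vectors $\nu=(1,\pm i)$, which satisfy $\nu\cdot\nu=0$. Along a complex line in such a direction, every isotropic Gaussian is a pure exponential, whatever its variance. The windowed Fourier transform of $f\in V$ therefore restricts to a sum of $d$ exponentials. If the window is centered far from the sensors, then for one of the two signs all exponents are large. The next lemma turns this into a bound on the transform. It is in the spirit of Tur\'an's first main theorem \cite{Turan}, and its threshold $\sqrt d$ is what produces the sharp constant.

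\begin{lem}\label{lem:turan}
Let $h>0$ and $\Psi(w)=\sum_{k=1}^dc_ke^{\zeta_kw}$, where $c_k,\zeta_k\in\C$ and $|\zeta_k|\ge\sqrt{d+1}+1+h$ for all $k$. If $|\Psi(w)|\le e^{|w|^2/2}$ on $\C$, then
\[
 |\Psi(0)|\le Cd^{3/2}e^{-h^2/4}.
\]
\end{lem}

The proof is in Section~\ref{app:turan}. Very early readings contribute arbitrarily high frequencies to $f$. To handle them we narrow the window as the frequency grows, an idea familiar from the FBI transform \cite{Sj}.

\begin{theo}[Main Result]\label{th:main}
(a) Let $\calS\subset\R^2\times(0,t]$ consist of $d$ readings. Let $K$ be the convex hull of the sensor positions and $L$ its diameter. Then every $p\in E(\calS)$ satisfies
\[
 \dist(p,K)\le2\sqrt{dt}+C\sqrt{t\log\big(1+d+L/\sqrt t\big)} .
\]
(b) Let $d\ge6$ and $\ell,t>0$. There is a set of $d$ readings at times at most $t$, taken by the five sensors $0$, $(\pm\ell,0)$, $(0,\pm\ell)$, for which every $p$ with $|p|\le2\sqrt{dt}-C\sqrt t$ is recovered exactly.
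\end{theo}

\begin{proof}[Proof of (a)]
Let $t=1$ and $f\in V$ with $f(p)=\norm f_\infty=1$. Put $D=\dist(p,K)$ and define $h$ by
\[
 D-\tfrac12=2\big(\sqrt{d+1}+1+h\big).
\]
We must show that $h\le C\sqrt{\log(1+d+L)}$, so we may assume $h\ge1$. Let $x^*$ be the point of $K$ nearest to $p$, and let $v=(p-x^*)/D$. Move the origin to $x^*-L^2v$. Since $(x_k-x^*)\cdot v\le0$, we then have $|x_k|^2\le L^4+L^2$. Thus
\[
 |x_k|\le r_0:=L^2+\tfrac12,\qquad R:=|p|=L^2+D,\qquad R-r_0=2\big(\sqrt{d+1}+1+h\big).
\]
For $\xi\in\R^2$ and $a\ge0$, define
\[
 F(\xi,a)=\int_{\R^2}f(p+q)\,e^{i\xi\cdot q-a|q|^2/2}\,dq .
\]

\emph{Step 1: the transform is small.} We claim that
\begin{align}\label{eq:Fsmall}
 |F(\xi,a)|\le Cd^{3/2}e^{-ah^2/4}\qquad\text{if } a=1,\ \text{ or if } a\ge1\text{ and }|\xi|\ge aR.
\end{align}
Fix such a pair $(\xi,a)$. For $\nu=(1,\pm i)$ and $w\in\C$, let
\[
 \Psi(w)=\frac a{2\pi}\int_{\R^2}f(p+q)\exp\Big(i\xi\cdot q-\frac a2|q|^2+\sqrt a\,w\,\nu\cdot q\Big)dq .
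\]
The real vector $\re(w\nu)$ has length $|w|$, so $|f|\le1$ gives $|\Psi(w)|\le e^{|w|^2/2}$. The $k$th Gaussian in $f$ contributes to $\Psi(w)$ a constant multiple of
\[
 \exp\Big(\frac{\theta\cdot\theta}{2(a+1/t_k)}\Big),\qquad \theta=\frac{x_k-p}{t_k}+i\xi+\sqrt a\,w\,\nu .
\]
As $\nu\cdot\nu=0$, the term in $w^2$ vanishes. Hence $\Psi(w)=\sum_kc_ke^{\zeta_kw}$ with
\[
 \zeta_k=\frac{\sqrt a}{1+at_k}\;\nu\cdot(x_k-p+it_k\xi).
\]
Put $N_k=|\nu\cdot(it_k\xi-p)|$. Then
\[
 N_k^2=R^2+t_k^2|\xi|^2\pm2t_k(p_1\xi_2-p_2\xi_1).
\]
Choose the sign in $\nu$ so that the last term is nonnegative. The same choice works for every $k$. In both cases of \eqref{eq:Fsmall}, using $t_k\le1$ in the first, we obtain
\[
 N_k\ge\max(R,t_k|\xi|)\ge R\max(1,at_k)\ge\tfrac12R(1+at_k).
\]
Moreover, $|\nu\cdot x_k|=|x_k|\le(r_0/R)N_k$. Therefore
\[
 |\zeta_k|\ge\frac{\sqrt a}{1+at_k}\Big(1-\frac{r_0}R\Big)N_k\ge\frac{\sqrt a}2(R-r_0)\ge\sqrt{d+1}+1+\sqrt a\,h .
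\]
Since $F(\xi,a)=2\pi\Psi(0)/a$, Lemma~\ref{lem:turan} yields \eqref{eq:Fsmall}.

\emph{Step 2: its radial derivative is small.} Let $a\ge1$ and $|\xi|=aR$, and put $g(s)=F(\xi+s\xi/|\xi|,a)$ for $s\ge0$. Then $|g|\le\epsilon$, where $\epsilon$ is the right side of \eqref{eq:Fsmall}, and $|g''|\le\int|q|^2e^{-|q|^2/2}dq=4\pi$. Taylor's formula gives $|g'(0)|\le2\epsilon/s+2\pi s$ for all $s>0$. Taking $s=\sqrt\epsilon$, we get
\begin{align}\label{eq:Fder}
 |F(\xi,a)|+|\partial_rF(\xi,a)|\le Cd^{3/2}e^{-ah^2/8}\qquad(a\ge1,\ |\xi|=aR).
\end{align}

\emph{Step 3: inversion.} Let $J(a)=\int_{|\xi|\le aR}F(\xi,a)\,d\xi$. If $Z$ is a standard normal vector in $\R^2$, then $F(\xi,a)=\mathbb E\,F(\xi-\sqrt aZ,0)$. Since $f$ is a Schwartz function, dominated convergence and Fourier inversion give, as $a\to\infty$,
\[
 J(a)=\int F(\eta,0)\,\mathbb P\big(|\eta+\sqrt aZ|\le aR\big)\,d\eta\longrightarrow4\pi^2f(p)=4\pi^2 .
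\]
On the other hand, $\partial_aF=\frac12\Delta_\xi F$, so the divergence theorem gives
\[
 J'(a)=\int_{|\xi|=aR}\Big(RF+\frac12\partial_rF\Big)ds .
\]
By \eqref{eq:Fder}, $|J'(a)|\le CaR^2d^{3/2}e^{-ah^2/8}$ for $a\ge1$. By \eqref{eq:Fsmall}, $|J(1)|\le CR^2d^{3/2}e^{-h^2/4}$. Integrating, and using $h\ge1$ and $R\le C(1+d+L)^2h$, we conclude that
\[
 4\pi^2\le CR^2d^{3/2}e^{-h^2/8}\le C(1+d+L)^6h^2e^{-h^2/8}.
\]
This is the required bound on $h$.
\end{proof}

\begin{proof}[Proof of (b)]
Let $t=1$ and $n=d-5$. Read the four outer sensors at time $1$, and the central one at the times $1/(1+j\epsilon)$, $j=0,\dots,n$. With $u=|q|^2/2$, the space $V$ then contains every function in
\[
 U_\epsilon=\spn\{e^{-(1+j\epsilon)u}:0\le j\le n\}.
\]

Let $y(r)=H_{2n}(r)e^{-r^2/2}$ be the Hermite function, which solves $y''+(4n+1-r^2)y=0$. It has no critical point in $[\sqrt{4n+1},\infty)$, since the equation would then prevent it from decaying. On $[0,\sqrt{4n+1})$, Sonin's function $y^2+(y')^2/(4n+1-r^2)$ has derivative $2r(y')^2/(4n+1-r^2)^2$, so it increases strictly. Hence the last critical point $r_*$ is the unique maximizer of $|y|$ on $[0,\infty)$, and $y''(r_*)\ne0$. It lies beyond the largest zero of $H_{2n}$, which is $\sqrt{4n+1}-O(n^{-1/6})$ \cite[Sec.~6.32]{Sz}. Thus $r_*\ge2\sqrt d-C$.

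Write $H_{2n}(r)=P(r^2/2)$ with $\deg P=n$, and put
\[
 \phi_\epsilon(u)=e^{-u}P\big((1-e^{-\epsilon u})/\epsilon\big)\in U_\epsilon .
\]
As $\epsilon\to0$, this converges to $e^{-u}P(u)$ locally in $C^2$. It also converges uniformly on $[0,\infty)$, because the argument of $P$ lies in $[0,u]$. For small $\epsilon$, therefore, $|\phi_\epsilon|$ has a unique maximizer $u_\epsilon$ on $[0,\infty)$, and $\sqrt{2u_\epsilon}\ge r_*-1$. Fix such an $\epsilon$.

Let $|p|^2\le2u_\epsilon$. Since $U_\epsilon$ is invariant under shifts of $u$, the function
\[
 f(q)=\phi_\epsilon\big(u_\epsilon+\tfrac12|q|^2-\tfrac12|p|^2\big)\big/\phi_\epsilon(u_\epsilon)
\]
belongs to $V$. It equals $1$ on the circle $|q|=|p|$ and has modulus less than $1$ elsewhere. By Lemma~\ref{lem:dual}(b), every minimizer $\mu$ for $b=M\delta_p$ is a probability measure on this circle. The outer readings now say that $\int e^{\pm\ell(q_j-p_j)}d\mu(q)=1$ for $j=1,2$. Hence $\int\cosh(\ell(q_j-p_j))\,d\mu(q)=1$ for $j=1,2$, which forces $\mu=\delta_p$.
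\end{proof}

The two parts together give the following.

\begin{cor}
Fix $t>0$. As $d\to\infty$, the supremum of $\area E(\calS)$ over all sets $\calS\subset[-1,1]^2\times(0,t]$ of $d$ readings is $4\pi dt\,\big(1+O(\sqrt{(\log d)/d})\big)$.
\end{cor}

\begin{rem}
Part (a) is a limitation of the estimator, and it is present even for exact data. We make no claim about programs with a position-dependent weight, a positivity constraint or a restricted domain. The purpose of part (b) is to identify the constant. Its readings are nearly dependent, and we do not claim that it tolerates a useful level of noise.
\end{rem}

\subsection{A Single Snapshot}

Theorem~\ref{th:main} says nothing about the gaps inside a large array. For one snapshot, an argument of a different kind covers these as well. We localize each certificate without leaving a fixed space of dimension at most $d$. The localization is a special case of Appell's transformation, and the averaging step follows an idea used for exponential sums in \cite{BE}.

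\begin{theo}\label{th:area}
Suppose that all $d$ readings are taken at time $t$, at arbitrary positions. Then $\area E(\calS)\le4\pi dt$, and $E(\calS)$ can be covered by $d$ discs of radius $6\sqrt t$.
\end{theo}

\begin{proof}
Let $t=1$ and $W=\spn\{e^{-|\cdot-x_k|^2/4}:1\le k\le d\}$. For $p\in E(\calS)$, choose $f\in V$ with $f(p)=\norm f_\infty=1$, and set
\[
 g_p(q)=f\Big(\frac{p+q}2\Big)e^{-|q-p|^2/8}.
\]
The identity
\[
 \tfrac12\big|\tfrac{p+q}2-x_k\big|^2+\tfrac18|q-p|^2=\tfrac14|p-x_k|^2+\tfrac14|q-x_k|^2
\]
shows that $g_p\in W$. Also $g_p(p)=1$ and $|g_p(q)|\le e^{-|q-p|^2/8}$, so $\norm{g_p}_{L^2}^2\le4\pi$. If $(w_j)$ is an $L^2$-orthonormal basis of $W$, the Cauchy--Schwarz inequality gives $1\le4\pi\sum_jw_j(p)^2$. Integration over $E(\calS)$ proves the area bound.

Now let $p_1,\dots,p_N\in E(\calS)$ have mutual distances at least $6$. Comparing the areas of disjoint discs of radius $3$ shows that at most $(2j+3)^2-(2j-1)^2=16j+8$ of these points have distance in $[6j,6j+6)$ from a given one, for each $j\ge1$. Thus
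\[
 \sum_{l\ne i}|g_{p_i}(p_l)|\le\sum_{j\ge1}(16j+8)e^{-9j^2/2}<1 .
\]
The matrix $(g_{p_i}(p_l))$ is strictly diagonally dominant, so $N\le\dim W\le d$. A maximal family of such points provides the centers of the covering.
\end{proof}

\begin{cor}\label{cor:count}
Suppose that all $d$ readings are taken at time $t=2\Lambda$. Assume that for each $p\in[-\frac12,\frac12]^2$, some minimizer of $(\calP_{TV})$ with $b=M\delta_p$ has a support point within $r$ of $p$. Then $d\ge\pi^{-1}(r+6\sqrt t)^{-2}$. For the radius $r=\sqrt{4\Lambda\log2}$ of \cite{FH}, this gives $d\ge1/(324\Lambda)$.
\end{cor}

\begin{proof}
By Lemma~\ref{lem:dual}(a) and Theorem~\ref{th:area}, $d$ discs of radius $r+6\sqrt t$ cover a square of area $1$.
\end{proof}

One snapshot also has a shorter range than general readings. The next statement is a direct consequence of two known univariate results, as shown in Section~\ref{app:direction}.

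\begin{prop}\label{prop:direction}
Suppose that all readings are taken at time $t$. Let $v$ be a unit vector for which the numbers $x_k\cdot v$ take $N$ distinct values. Then every $p\in E(\calS)$ satisfies
\[
 p\cdot v\le\max_kx_k\cdot v+\sqrt{2(N-1)t}.
\]
In particular, $\dist(p,K)\le\sqrt{2(d-1)t}$, where $K$ is the convex hull of the sensors.
\end{prop}

\section{Examples of Sensor Layouts}

In this section all readings are noiseless and are taken at time $t$.

\subsection{The Fine Grid}

\begin{prop}\label{prop:grid}
Let the sensors form the grid \eqref{eq:grid}.

(a) Every $p\in E(\calS)$ satisfies $\norm p_\infty\le1+2\sqrt{mt}$.

(b) Fix $t>0$, $c\in(0,1]$ and $\theta\in(0,1)$. The following holds for all sufficiently large $m$. Let $\norm p_\infty\le2\theta\sqrt{mt}$, and let $\mu_0$ be a probability measure with $\mu_0(\{p\})\ge c$. Then every minimizer of $(\calP_{TV})$ with $b=M\mu_0$ has a support point within $\sqrt{2t\log(2/c)}$ of $p$.
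\end{prop}

Since $t=2\Lambda$, the radius in (b) is that of \cite{FH}. By (a), statement (b) is false for every $\theta>1$.

\begin{proof}
Part (a) is Proposition~\ref{prop:direction} in the four axis directions, with $N=2m+1$.

For (b), rescale to $t=1$. The grid coordinates $y_1,\dots,y_N$ then lie in an interval $[-r_0,r_0]$ that does not depend on $m$. For real $q$, the entire function $k_q(y)=e^{y^2/4}e^{-(q-y)^2/2}$ satisfies $|k_q(y)|\le e^{|y|^2/4}$. Let $R=\sqrt{2N}$ and $|s|\le\theta$. Interpolate $k_q$ by a polynomial at the nodes $y_j$, and evaluate at $sR$. Hermite's remainder formula on the circle $|y|=R$, multiplied by $e^{-s^2R^2/4}$, gives real coefficients $\alpha_j$ independent of $q$ such that
\[
 \Big|e^{-(q-sR)^2/2}-\sum_j\alpha_je^{-(q-y_j)^2/2}\Big|
 \le\frac1{1-\theta}\Big(\frac{|s|+r_0/R}{1-r_0/R}\,e^{(1-s^2)/2}\Big)^N
\]
when $R>r_0$. Since $|s|e^{(1-s^2)/2}\le\theta e^{(1-\theta^2)/2}<1$, the right side tends to zero uniformly in $s$.

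Both coordinates of $p$ have modulus at most $\theta R$. Taking products, for large $m$ we find $f\in V$ with $\norm{f-g}_\infty\le c/4$, where $g(q)=e^{-|q-p|^2/2}$. A minimizer $\mu$ satisfies $\norm\mu_{TV}\le1$ and $\int f\,d\mu=\int f\,d\mu_0$. Hence $\int g\,d\mu\ge\int g\,d\mu_0-c/2\ge c/2$, and so $g\ge c/2$ at some point of $\supp\mu$.
\end{proof}

\subsection{A Small Ring}

The field of view of the fine grid has area $O(\sqrt d)$ for fixed $t$. A ring achieves an area proportional to $d$, even though it occupies arbitrarily little space. The proof is in Section~\ref{app:ring}.

\begin{prop}\label{prop:ring}
Let $d=2n+1\ge5$, and let the sensors be equally spaced on a circle about the origin. If the radius is sufficiently small, depending on $d$ and $t$, then every $p$ with $|p|^2\le(n-1)t$ is recovered exactly. In particular, $\area E(\calS)\ge\frac\pi2(d-3)t$.
\end{prop}

\subsection{A Coarse Lattice}

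The last example shows that the area bound of Theorem~\ref{th:area} is asymptotically sharp up to a factor of at most $\pi$.

\begin{prop}
Let the sensors form a $k\times k$ square lattice of spacing $2\sqrt t$, with $k\ge2$. Then every point of their convex hull, which has area $4(k-1)^2t$, is recovered exactly.
\end{prop}

\begin{proof}
Let $t=1$, and translate a lattice cell to $[-1,1]^2$. The function $e^{-r^2/2}\cosh(r+\beta)$ is a positive combination of the Gaussians centered at $\pm1$. Its logarithmic derivative $\tanh(r+\beta)-r$ is strictly decreasing, and a suitable $\beta$ makes it vanish at any prescribed point of $(-1,1)$. For an endpoint, use a single Gaussian. The product of two such functions, one in each coordinate, is a positive element of $V$ with a unique maximum at any prescribed point of the cell. Now apply Lemma~\ref{lem:dual}(b).
\end{proof}

\section{Conclusion}

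Unweighted TV minimization over signed measures has a bounded field of view. With sensors confined to a fixed square and $d$ readings up to time $t$, its largest possible radius is asymptotically $2\sqrt{dt}$ and its largest possible area is asymptotically $4\pi dt$. The uniform grid, read once, reaches only a distance of order $d^{1/4}\sqrt t$.

Two questions remain open. We have proved the area bound $4\pi dt$ for one snapshot and any layout, and asymptotically for arbitrary times and a bounded layout. We do not know whether it holds when both positions and times are unrestricted. For one snapshot and a bounded layout, we have only placed the optimal constant between $\pi/2$ and $2\pi$.

\section{Appendix}

We first prove the two lemmas used for Theorem~\ref{th:main}, and then the remaining statements about one snapshot.

\subsection{Results Needed for the Proof of the Main Result}

\subsubsection{Proof of Lemma \ref{lem:dual}}\label{app:dual}

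Two measures have the same readings exactly when they define the same functional on $V\subset C_0(\R^2)$. Let $\mu\ne0$ minimize $(\calP_{TV})$. By the Hahn--Banach and Riesz theorems, $\norm\mu_{TV}$ equals the norm of its functional on $V$. Since $V$ has finite dimension, some $f\in V$ with $\norm f_\infty=1$ satisfies $\int f\,d\mu=\norm\mu_{TV}$. Then $|f|=1$ on $\supp\mu$, so $\supp\mu\subset E(\calS)$.

A minimizer of $(\calP_{LASSO})$ minimizes $(\calP_{TV})$ for its own readings. The program $(\calP_{TV}^\rho)$ has a minimizer by weak-$*$ compactness, and we may replace it by a measure of least norm with the same readings. This proves (a).

In (b), every feasible $\mu$ satisfies $\norm\mu_{TV}\ge\int f\,d\mu=1$, so $\delta_p$ is a minimizer. Equality forces the positive part of $\mu$ onto $\{f=1\}$ and the negative part onto $\{f=-1\}$. \hfill$\blacksquare$

\subsubsection{Proof of Lemma \ref{lem:turan}}\label{app:turan}

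We construct a small entire function that equals $1$ at every $\zeta_k$. The tool is H\"ormander's theorem \cite[Thm.~4.4.2]{Hor}: if $\varphi$ is subharmonic on $\C$ and $\int|v|^2e^{-\varphi}<\infty$, then $\bar\partial u=v$ has a solution with
\[
 \int|u|^2e^{-\varphi}(1+|\zeta|^2)^{-2}\le\int|v|^2e^{-\varphi}.
\]
All integrals here are with respect to area. Our weight is of the kind used for interpolation in \cite{BO}.

Let $\beta(s)=1+\log s-s$ for $0\le s\le1$ and $\beta(s)=0$ for $s\ge1$. Put
\[
 \varphi(\zeta)=\frac d{d+1}|\zeta|^2+\sum_{k=1}^d\beta(s_k),\qquad s_k=\frac{|\zeta-\zeta_k|^2}{d+1}.
\]
Since $s+\beta(s)$ is a convex increasing function of $\log s$, each $s_k+\beta(s_k)$ is subharmonic. Their sum differs from $\varphi$ by a harmonic function, so $\varphi$ is subharmonic. As $\beta\le0$, we have $\varphi\le\frac d{d+1}|\zeta|^2$. Equality holds for $|\zeta|\le h+1$, by the hypothesis on the $\zeta_k$.

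Choose a smooth $\chi:\C\to[0,1]$ with $\chi=0$ for $|\zeta|\le h$, $\chi=1$ for $|\zeta|\ge h+1$, and $|\bar\partial\chi|\le1$. Then
\[
 \int|\bar\partial\chi|^2e^{-\varphi}\le\int_{|\zeta|\ge h}e^{-|\zeta|^2/2}=2\pi e^{-h^2/2}.
\]
Let $u$ be H\"ormander's solution of $\bar\partial u=\bar\partial\chi$. Then $H=\chi-u$ is entire, and $u$ is smooth. Near $\zeta_k$, the weight $e^{-\varphi}$ is at least a positive multiple of $|\zeta-\zeta_k|^{-2}$, which is not integrable. Hence $u(\zeta_k)=0$ and $H(\zeta_k)=1$. By the Cauchy--Schwarz inequality,
\[
 \int|H|e^{-|\zeta|^2/2}\le2\pi e^{-h^2/2}+\big(2\pi e^{-h^2/2}\big)^{1/2}\Big(\int(1+|\zeta|^2)^2e^{-|\zeta|^2/(d+1)}\Big)^{1/2}\le Cd^{3/2}e^{-h^2/4}.
\]
The mean value property of $H(\zeta)e^{-\bar\zeta_k(\zeta-\zeta_k)}$ about $\zeta_k$ gives the reproducing formula
\[
 H(\zeta_k)=\frac1\pi\int H(\zeta)\,e^{\zeta_k\bar\zeta-|\zeta|^2}.
\]
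Consequently,
\[
 |\Psi(0)|=\Big|\sum_kc_kH(\zeta_k)\Big|=\frac1\pi\Big|\int H(\zeta)\Psi(\bar\zeta)e^{-|\zeta|^2}\Big|\le\frac1\pi\int|H|e^{-|\zeta|^2/2},
\]
and the lemma follows. \hfill$\blacksquare$

\subsection{Results for a Single Snapshot}

\subsubsection{Proof of Proposition \ref{prop:direction}}\label{app:direction}

Let $t=1$ and $n=N-1$. On the line through $p$ in direction $v$, use the coordinate $r=q\cdot v-\max_kx_k\cdot v$. There every $f\in V$ has the form $e^{-r^2/2}P(r)$, where $P\in\spn\{e^{\delta_jr}\}$ and $\delta_0<\dots<\delta_n=0$. The case $n=0$ is immediate. For $n\ge1$, put $A=\sqrt{2n}$ and fix $r>A$. It suffices to show that
\begin{align}\label{eq:ratio}
 \sup_{P\ne0}\frac{|P(r)|e^{-r^2/2}}{\max_{|s|\le A}|P(s)|e^{-s^2/2}}<1 .
\end{align}
The comparison theorem of Pinkus and Smith \cite[Lemma~12.8]{Erd} states that a weighted supremum of this form, with the point $r$ to the right of the interval, does not decrease when the ordered exponents are increased. We may thus replace $\delta_j$ by $j\epsilon$. The resulting space has the basis $((e^{\epsilon s}-1)/\epsilon)^j$, $0\le j\le n$. Letting $\epsilon\to0$, we may replace it by the polynomials of degree at most $n$. For these, the Mhaskar--Saff inequality \cite{MS} bounds the ratio in \eqref{eq:ratio} by
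\[
 \exp\Big(-\int_A^r\sqrt{s^2-A^2}\,ds\Big)<1 .
\]
For the last assertion, take $v$ to point from the nearest point of $K$ towards $p$. \hfill$\blacksquare$

\subsubsection{Proof of Proposition \ref{prop:ring}}\label{app:ring}

Let $t=1$ and identify $\R^2$ with $\C$. Place the sensors at $\epsilon\omega^k$, where $\omega=e^{2\pi i/d}$, and write $V_\epsilon$ for $V$. In this proof, implied constants may depend on $n$. For $0\le j\le n$, put
\[
 \psi_j(z)=\frac{2^jj!}{d\,\epsilon^j}\sum_{k=1}^d\omega^{jk}e^{\epsilon\re(z\bar\omega^k)}
 =\sum_{\substack{\alpha,\beta\ge0\\ \alpha-\beta\equiv j\ (\mathrm{mod}\ d)}}\Big(\frac\epsilon2\Big)^{\alpha+\beta-j}\frac{j!}{\alpha!\,\beta!}\,z^\alpha\bar z^\beta .
\]
The real and imaginary parts of $e^{-|z|^2/2}\psi_j$ belong to $V_\epsilon$. Since $d>2n$, every term other than $z^j$ has $\alpha+\beta>j$. Hence the elements of
\[
 V_0=\{e^{-|z|^2/2}\re Q(z):Q\in\C[z],\ \deg Q\le n\}
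\]
are approximated by elements of $V_\epsilon$ with error $O(\epsilon)$ in the $C^2(\R^2)$ norm, uniformly on bounded subsets of $V_0$.

For $|p|^2\le n-1$, consider
\[
 f_p(z)=e^{(|p|^2-|z|^2)/2}\,\re\Big[\Big(1+\frac{\bar p(z-p)}n\Big)^n\Big]\in V_0 .
\]
We have $f_p(p)=1$. The inequality $|1+w|\le e^{\re w+|w|^2/2}$ gives
\[
 |f_p(z)|\le e^{-(1-|p|^2/n)|z-p|^2/2}\le e^{-|z-p|^2/(2n)}\le1-\frac{\min(1,|z-p|^2)}{4n}.
\]
Approximate $f_p$ in $V_\epsilon$. We can restore its value and gradient at $p$ by adding an $O(\epsilon)$ combination of the approximants of $e^{-|z|^2/2}$, $e^{-|z|^2/2}\re z$ and $e^{-|z|^2/2}\operatorname{Im}z$. Indeed, for small $\epsilon$ the matrix of their values and gradients at $p$ has an inverse that is bounded uniformly in $|p|^2\le n-1$. The resulting $\tilde f_p\in V_\epsilon$ satisfies
\[
 |\tilde f_p(z)-f_p(z)|\le O(\epsilon)\min(1,|z-p|^2),
\]
uniformly in $p$. For small $\epsilon$, therefore, $\tilde f_p(p)=1$ and $|\tilde f_p|<1$ elsewhere. Lemma~\ref{lem:dual}(b) completes the proof. \hfill$\blacksquare$

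\end{document}
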